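\documentclass[12pt,a4paper]{scrartcl}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\VK}{\stackrel{\mathcal{D}}{\longrightarrow}}

\begin{document}

\title{Stochastic orders and the admissibility of measures of dispersion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
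Scale measures are commonly ranked by the standardized asymptotic variances of their estimators, one distribution at a time. Such comparisons leave open whether a given measure can be replaced by another one that is never less efficient. We show that this is impossible for every smooth measure that preserves the dilation order or, equivalently, the weak expectile dispersive order: a continuous scale functional that is nowhere less efficient is a constant multiple of the given measure. This covers the standard deviation, the mean deviation, Gini's mean difference and all interexpectile ranges. It holds for arbitrary asymptotically normal estimators of the competitor, and also within the class of symmetric unimodal distributions. The dispersive order gives no such guarantee. On the symmetric unimodal class, the interquantile ranges, the median absolute deviation and many other measures with bounded influence are inadmissible. For the interquartile range, we construct an explicit and equally robust improvement, and we show that its Gaussian efficiency can be raised from 37\% to any value below 100\% without a loss anywhere in this class.
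\end{abstract}

{\bfseries Keywords:} Admissibility, scale measure, dilation order, dispersive order, interexpectile range, interquartile range, asymptotic relative efficiency.

\section{Introduction}

The debate on how best to measure dispersion goes back at least to \cite{fisher} and \cite{tukey}. Its present form is due to \cite{bl3,bl4}. One first selects a variability order $\le_D$ and admits only functionals $\delta$ with the properties
\begin{enumerate}
\item[D1.] $\delta(cX+b)=|c|\,\delta(X)$ for $c\neq0$ and $b\in\R$,
\item[D2.] $\delta(X)\le\delta(Y)$ whenever $X\le_D Y$.
\end{enumerate}
Among these, one prefers the functionals that can be estimated with a small relative error. The criterion is the standardized asymptotic variance (standardized ASV) $v_\delta=ASV(\hat\delta_n)/\delta^2$.

Many comparisons of this kind are available. \cite{bl3} found positive lower bounds for the efficiency of $p$th power deviations relative to the standard deviation, and showed that trimmed standard deviations have none. \cite{rc93}, \cite{gv} and \cite{erv} computed efficiencies of further measures under selected distributions. \cite{ek} did so for the interexpectile range (IER), on which see also \cite{bfww} and \cite{ct}. They proved that the weak expectile dispersive order, which the IER preserves, is the dilation order. The interquantile range (IQR) preserves the dispersive order but not the dilation order. In their tables for Student's distributions, the IQR, the mean deviation, the IER, Gini's mean difference and the standard deviation take the lead in turn.

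These computations cannot tell whether a measure is \emph{admissible}, that is, whether every other measure is less efficient under some distribution. For location problems, uniform improvements are classical: normal scores procedures improve on those based on the mean \citep{cs}, and R-estimators improve on the corresponding L-estimators \citep{scholz}. Is there a similar improvement of the standard deviation, of the IER or of the IQR? Pointwise efficiency bounds do not answer this question, since the competitor estimates a different quantity. We are not aware of an earlier answer for any of these measures in the nonparametric models considered below.

We show that the answer is tied to the order in D2. Our main result, Theorem~\ref{main}, states that \emph{every regular measure that preserves the dilation order is admissible}. This is true in a full nonparametric model and also among the symmetric unimodal distributions, and the competitor need not preserve any order. With the dispersive order in place of the dilation order, the statement is false in both models. Among the symmetric unimodal distributions, it fails for the familiar robust measures (Theorem~\ref{robust}), and the gain over the interquartile range is considerable (Theorem~\ref{iqr}). In this model, therefore, every interexpectile range is admissible and no interquantile range is.

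\smallskip
Section~\ref{sec-prel} fixes the setting. In Section~\ref{sec-curves}, we study the curves of distributions along which a measure decreases fastest, and Section~\ref{sec-main} uses them to prove the main theorem. Measures with bounded influence are the subject of Section~\ref{sec-robust}, and Section~\ref{sec-iqr} treats the interquartile range.

\section{Preliminaries} \label{sec-prel}

Let $\cF$ be the class of distributions that have finite moments of all orders and a bounded density which is positive and continuous on an open interval, possibly unbounded, and zero elsewhere. Let $\cU$ consist of the symmetric unimodal members of $\cF$. The letter $\cG$ stands for either class. Densities of $F,G$ are denoted by $f,g$, and $\varphi$ and $\Phi$ are the standard normal density and cdf. For $r\ge1$, put
\[
d_r(F,G)=\int(1+|x|)^r|f(x)-g(x)|\,dx,\qquad
\|\psi\|_r=\sup_{x}\frac{|\psi(x)|}{(1+|x|)^r}.
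\]

The $\alpha$-quantile of $X$ is denoted by $q_X(\alpha)$. The $\alpha$-expectile $e_X(\alpha)$ is the root $t$ of $EI_\alpha(t,X)=0$, where $I_\alpha(t,x)=\alpha(x-t)_+-(1-\alpha)(t-x)_+$. For $0<\alpha<1/2$, the IQR and the IER are
\[
\cQ_\alpha=q_X(1-\alpha)-q_X(\alpha),\qquad \cE_\alpha=e_X(1-\alpha)-e_X(\alpha).
\]
The dispersive order $X\le_{disp}Y$ means that $q_Y-q_X$ is nondecreasing. The dilation order $X\le_{dil}Y$ means that $E(X-EX-t)_+\le E(Y-EY-t)_+$ for all $t$. It is implied by the dispersive order. By \citet[Thm.~9]{ek}, it holds if and only if $e_X(\beta)-e_X(\alpha)\le e_Y(\beta)-e_Y(\alpha)$ for all $0<\alpha\le1/2\le\beta<1$.

\begin{definition} \label{def-adm}
\begin{enumerate}
\item[(i)] A \emph{scale functional} on $\cG$ is a map $\gamma:\cG\to(0,\infty)$ that satisfies D1 and is $d_r$-continuous for some $r$. It comes with positive estimators $\hat\gamma_n$, based on i.i.d.\ observations $X_1,\dots,X_n$, such that
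\[
\sqrt n\,\big(\log\hat\gamma_n-\log\gamma(F)\big)\VK\mathcal N(0,v_\gamma(F))\quad\text{for each }F\in\cG .
\]
\item[(ii)] $\gamma$ \emph{dominates} $\delta$ on $\cG$ if $v_\gamma\le v_\delta$ on $\cG$ and $\gamma/\delta$ is not constant on $\cG$.
\item[(iii)] $\delta$ is \emph{admissible} on $\cG$ if no scale functional dominates it.
\end{enumerate}
\end{definition}

By the delta method, $v_\gamma$ is the standardized ASV. The convergence in (i) is only pointwise, so superefficient estimators are allowed. No strict inequality is required in (ii), which makes admissibility a stronger property. In all our inadmissibility results, the inequality is strict for some distributions.

We say that $\delta$ has the \emph{influence function} $\psi_F$ if $\int\psi_F\,dF=0$, $\int\psi_F^2\,dF<\infty$ and
\[
\log\hat\delta_n=\log\delta(F)+\frac1n\sum_{i=1}^n\psi_F(X_i)+o_P(n^{-1/2}).
\]
In this case $v_\delta(F)=\int\psi_F^2\,dF$. The next definition asks for continuous differentiability.

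\begin{definition}
A scale functional $\delta$ on $\cF$ is \emph{regular} if $v_\delta>0$ and if, for some $r$, it has continuous influence functions with $\|\psi_F\|_r<\infty$ such that, for each $F\in\cF$ and as $d_r(F,G)\to0$ with $G\in\cF$,
\begin{enumerate}
\item[R1.] $\log\delta(G)-\log\delta(F)=\int\psi_F\,dG+o(d_r(F,G))$,
\item[R2.] $\|\psi_G-\psi_F\|_r\to0$.
\end{enumerate}
\end{definition}

Continuity and regularity persist when $r$ is increased. We therefore use one value of $r$ for all functionals under discussion.

\begin{example} \label{ex-reg}
Write $\mu=EX$, and let $X'$ be an independent copy of $X$. The standard deviation $\sigma$, the mean deviation $E|X-\mu|$ and Gini's mean difference $E|X-X'|$ preserve the dilation order. They are regular with $r=2$ and the familiar influence functions
\[
\frac{(x-\mu)^2}{2\sigma^2}-\frac12,\qquad
\frac{|x-\mu|+(2F(\mu)-1)(x-\mu)}{E|X-\mu|}-1,\qquad
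\frac{2E|x-X|}{E|X-X'|}-2 .
\]
For expectiles, note that $t\mapsto\int I_\alpha(t,x)\,dG(x)$ has derivative $-\{\alpha+(1-2\alpha)G(t)\}$, which is bounded away from zero. With $a_\alpha=\alpha+(1-2\alpha)F(e_F(\alpha))$, the mean value theorem gives
\[
e_G(\alpha)-e_F(\alpha)=\frac{\int I_\alpha(e_F(\alpha),x)\,d(G-F)(x)}{a_\alpha+o(1)}
\quad\text{as } d_1(F,G)\to0 .
\]
Hence $\cE_\alpha$ satisfies R1 and R2 with
\[
\psi_F(x)=\frac1{\cE_\alpha}\left(\frac{I_{1-\alpha}(e_F(1-\alpha),x)}{a_{1-\alpha}}-\frac{I_\alpha(e_F(\alpha),x)}{a_\alpha}\right).
\]
The same expansion holds for the empirical distribution, in agreement with \citet[Thm.~15]{ek}. Since $\psi_F$ has two kinks inside the support, its variance is positive. Thus every IER is regular.
\end{example}

The dilation order enters our arguments only through the following lemma.

\begin{lemma} \label{convex}
Let $\delta$ be regular, and let $X\sim F\in\cF$ with $f>0$ on $\R$. Then $\psi_{cX+b}(cx+b)=\psi_X(x)$ for $c\ne0$. If $\delta$ preserves the dilation order, then $\psi_F$ is convex.
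\end{lemma}

\begin{proof}
Let $k$ be continuous with compact support and integral zero. For small $|t|$, the function $f+tk$ is a density in $\cF$, and by R1 the derivative of $\log\delta$ at $t=0$ is $\int\psi_Fk$. These derivatives determine the centered function $\psi_F$, so D1 gives the first claim. Now let $k=p''$, where $p\ge0$ is smooth with compact support. The perturbation keeps the mean and adds $tp(x)$ to $E(X-x)_+$. Therefore $\int\psi_F\,p''\ge0$ for all such $p$, which means that $\psi_F$ is convex.
\end{proof}

We also need the class $\mathcal L$ of log-concave densities with mean $0$ and variance $1$, regarded as a subset of $\cF$. Its members are bounded by $1$ \citep[Lemma~5.5]{lv}. So every sequence $(\rho_j)$ in $\mathcal L$ has a subsequence converging weakly to a distribution with some density $\rho$. By \citet[Prop.~2]{cule}, $\rho$ is log-concave, and along this subsequence $\rho_j\to\rho$ almost everywhere and $\int e^{c|y|}|\rho_j-\rho|\,dy\to0$ for some $c>0$. Hence $\mathcal L$ is compact for every $d_r$. Moreover $\rho(0)>0$, and the convergence is uniform near $0$, because the logarithms are concave and $0$ is interior to the support of $\rho$.

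\section{Curves of steepest descent} \label{sec-curves}

In this section, $\delta$ is regular and preserves the dilation order.

\begin{definition}
A \emph{descent curve} is a $d_r$-continuous family $(F_t)_{0\le t\le\tau}$ in $\cF$ such that $f_0/\varphi$ is positive and bounded and
\begin{equation} \label{curve}
f_t=f_0\,e^{-W_t},\qquad W_t(x)=\int_0^t\psi_{F_u}(x)\,du .
\end{equation}
\end{definition}

By Lemma~\ref{convex}, $\psi_{F_t}$ and $W_t$ are convex, and by R2 the norms $\|\psi_{F_t}\|_r$ are bounded. Extending the chords over $[-1,0]$ and $[0,1]$ shows that a convex function $\psi$ satisfies
\begin{equation} \label{lower}
\psi(x)\ge-2^{r+1}\|\psi\|_r\,(1+|x|).
\end{equation}
Thus all $f_t$ are bounded by one multiple of $e^{-x^2/4}$. This justifies the differentiations and limits under the integral sign below. In particular, $\partial_tf_t=-\psi_{F_t}f_t$ in the weighted $L^1$-norm, $v_\delta(F_t)$ is continuous in $t$, and R1 yields
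\begin{equation} \label{decay}
\frac{d}{dt}\log\delta(F_t)=-v_\delta(F_t).
\end{equation}

The Fisher information of the family is also $v_\delta(F_t)$. So $\hat\delta_n$ attains the Cram\'er--Rao bound along the curve, and a functional that is estimated at least as accurately should not be able to decrease faster than $\delta$. Integrating the information inequality is the method by which \cite{hl} proved admissibility of estimators of a fixed parameter. To cover superefficient estimators, we replace that inequality by a testing bound, in the spirit of \cite{lecam} and \cite{bahadur}, and add a category argument.

\begin{proposition} \label{mono}
Let $\gamma$ be a scale functional on $\cG$ with $v_\gamma\le v_\delta$. Then $\gamma/\delta$ is nondecreasing along every descent curve in $\cG$.
\end{proposition}

\begin{proof}
Put $v(t)=v_\delta(F_t)$, $u(t)=\log\gamma(F_t)$ and $U_n=\log\hat\gamma_n$. It suffices to show, for every $\lambda>1$, that the continuous function $w(t)=u(t)-\lambda\log\delta(F_t)$ is nondecreasing. Choose $\lambda_1\in(1,\lambda)$ and $\beta$ with $\Phi(-\lambda_1)<\beta<\Phi(-1)$. Let $A_N$ be the set of all $t$ such that, for both signs and all $n\ge N$,
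\[
P_{F_t}\Big(\pm\sqrt n\,(U_n-u(t))>\lambda_1\sqrt{v(t)}\Big)\le\beta .
\]
By Fatou's lemma, these probabilities are lower semicontinuous in $t$, so $A_N$ is closed. Since $v_\gamma\le v_\delta$, the sets $A_N$ cover $[0,\tau]$.

We first claim that for each $N$ there is $\eta_N>0$ with
\begin{equation} \label{local}
w(s)\le w(t)\quad\text{if } s,t\in A_N \text{ and } 0<t-s<\eta_N .
\end{equation}
Otherwise, by (\ref{decay}), there are $s_j<t_j$ in $A_N$ with a common limit $t_0$ such that $u(s_j)-u(t_j)>\lambda\int_{s_j}^{t_j}v$. Put $v_0=v(t_0)$, $\Delta_j=t_j-s_j$ and $n_j=\lceil4/(v_0\Delta_j^2)\rceil$. Then
\[
\liminf_{j\to\infty}\ \tfrac12\sqrt{n_j}\,\big(u(s_j)-u(t_j)\big)\ge\lambda\sqrt{v_0}.
\]
Test $F_{s_j}$ against $F_{t_j}$ with $n_j$ observations by comparing $U_{n_j}$ with $(u(s_j)+u(t_j))/2$. For large $j$, both error probabilities are at most $\beta$.

On the other hand, $\log(f_{t_j}/f_{s_j})=-\Delta_j\bar\psi_j$, where $\|\bar\psi_j-\psi_{F_{t_0}}\|_r\to0$. Expand the identities $\int e^{-\Delta_j\bar\psi_j}f_{s_j}=1$ and $\int e^{\Delta_j\bar\psi_j}f_{t_j}=1$ to second order. The remainders are at most $\Delta_j^3\int|\bar\psi_j|^3(f_{s_j}+f_{t_j})=O(\Delta_j^3)$. Hence, under $F_{s_j}$ and $F_{t_j}$ respectively, $-\Delta_j\bar\psi_j$ has mean $\mp\Delta_j^2(v_0/2+o(1))$ and variance $\Delta_j^2(v_0+o(1))$. By Lyapunov's theorem, the log-likelihood ratio of the sample has the limit laws $\mathcal N(\mp2,4)$. By the Neyman--Pearson lemma, the smallest possible sum of the two error probabilities tends to $2\Phi(-1)>2\beta$. This contradiction proves (\ref{local}).

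Now let $K$ be the closed set of points of $[0,\tau]$ that have no neighbourhood on which $w$ is nondecreasing. By continuity, $w$ is nondecreasing on every interval $[s,t]$ whose interior misses $K$. Suppose that $K\neq\emptyset$. By Baire's theorem, there are $N$ and a relatively open interval $I$ of length less than $\eta_N$ with $\emptyset\ne K\cap I\subset A_N$. Let $s<t$ lie in $I$. If $[s,t]$ meets $K$, let $s'$ and $t'$ be the first and last points of the intersection. Then $w(s)\le w(s')\le w(t')\le w(t)$ by (\ref{local}). If it does not, $w(s)\le w(t)$ holds as well. So $w$ is nondecreasing on $I$, which contradicts $K\cap I\ne\emptyset$. Hence $K$ is empty.
\end{proof}

We next show that a descent curve can be made to contract onto a given feature of its initial density. Let $\mathcal H_M$ be the set of functions $h:\R\to[1/M,M]$ with Lipschitz constant at most $M$. For $h\in\mathcal H_M$ and convex $W:\R\to\R$, let $F[h,W]\in\cF$ have density proportional to $h\varphi e^{-W}$. Denote by $m(W)$ and $s(W)$ the mean and the standard deviation of the log-concave distribution $F[1,W]$. We have $s(W)\le1$, since multiplying a normal density by a log-concave function does not increase its variance \citep[Thm.~5.1]{brascamp}.

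\begin{lemma} \label{bounds}
For each $M$ there is $C\ge1$ such that, for all $h\in\mathcal H_M$ and all convex $W$, with $X\sim F=F[h,W]$, $m=m(W)$ and $s=s(W)$,
\begin{gather*}
s/C\le\delta(F)\le Cs,\qquad 1/C\le v_\delta(F)\le C,\\
E(X-m)^2\le C^2,\qquad |\psi_F(x)|\le C\,(1+|x-m|/s)^r .
\end{gather*}
\end{lemma}

\begin{proof}
Let $\mathcal K\subset\cF$ be the set of densities proportional to $\tilde h\rho$ with $\tilde h\in\mathcal H_M$ and $\rho\in\mathcal L$. By the compactness of $\mathcal L$, the Arzel\`a--Ascoli theorem and dominated convergence, $\mathcal K$ is $d_{2r}$-compact. The functionals $\delta$, $v_\delta$, $F\mapsto\|\psi_F\|_r$ and the second moment are $d_{2r}$-continuous. So they are bounded on $\mathcal K$, and the first two are bounded away from zero. The density of $(X-m)/s$ is proportional to $h(m+sy)\rho(y)$ with $\rho\in\mathcal L$, and it lies in $\mathcal K$ because $s\le1$. The claims follow from D1 and Lemma~\ref{convex}.
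\end{proof}

\begin{proposition} \label{steer}
Let $0<\varepsilon<1$, and let $h_a\in\mathcal H_M$, $a\in\R$, be such that $h_a(x)$ is continuous in $a$. Then there are $a\in\R$ and a descent curve $F_t=F[h_a,W_t]$, $0\le t\le\tau$, with
\[
W_0=0,\qquad m(W_\tau)=a,\qquad s(W_\tau)=\varepsilon .
\]
If $h_0$ is even, one can take $a=0$ and all $W_t$ even.
\end{proposition}

\begin{proof}
We begin with a priori bounds. Consider any descent curve that starts at some $F[h_a,0]$. Since $s(0)=1$, Lemma~\ref{bounds} and (\ref{decay}) give
\[
C^{-2}e^{-Ct}\le s(W_t)\le C^2e^{-t/C}.
\]
The mean $\mu_t$ of $F_t$ satisfies $|\mu_t-m(W_t)|\le C$. Further, $|\mu_t'|=|\int(x-\mu_t)\psi_{F_t}\,dF_t|\le C^2$ by the Cauchy--Schwarz inequality. As $m(0)=0$, we obtain $|m(W_t)|\le2C+C^2t$. Choose $T$ with $C^2e^{-T/C}<\varepsilon$, and then $A>2C+C^2T$. By the last bound in Lemma~\ref{bounds}, there is a constant $B$, independent of $a$ and of the curve, such that
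\begin{equation} \label{apriori}
|m(W_t)|<A,\qquad \|\psi_{F_t}\|_r<B\qquad\text{whenever } t\le T .
\end{equation}

Let $\mathcal C$ be the set of convex functions with $\|\psi\|_r\le B$, and put $\pi(\psi)=\psi/\max\{1,\|\psi\|_r/B\}$. Let $\mathcal W$ be the set of families $W=(W_t)_{0\le t\le T}$ with $W_0=0$ and $(W_t-W_u)/(t-u)\in\mathcal C$ for $u<t$. The members of $\mathcal C$ are uniformly Lipschitz on bounded sets. Hence $\mathcal W$ is a compact convex subset of the space of continuous functions on $[0,T]\times\R$ with locally uniform convergence. Define a map $(a,\tau,W)\mapsto(\tilde a,\tilde\tau,\tilde W)$ of $[-A,A]\times[0,T]\times\mathcal W$ into itself by
\[
\tilde a=\big[m(W_\tau)\big]_{-A}^{A},\qquad
\tilde\tau=\big[\tau+s(W_\tau)-\varepsilon\big]_0^T,\qquad
\tilde W_t=\int_0^t\pi\big(\psi_{F[h_a,W_u]}\big)\,du ,
\]
where $[x]_b^c$ is the point of $[b,c]$ nearest to $x$. By (\ref{lower}) and dominated convergence, $F[h_a,W_u]$ is $d_r$-continuous in $(a,u,W)$, and $m(W_u)$ and $s(W_u)$ are continuous in $(u,W)$. Together with R2, this shows that the map is continuous. By the Schauder--Tychonoff theorem, it has a fixed point $(a,\tau,W)$.

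Put $F_t=F[h_a,W_t]$. Then $\|\psi_{F_0}\|_r<B$. As long as $\|\psi_{F_t}\|_r\le B$, the truncation $\pi$ is inactive, and the normalizing constant $Z_t=\int h_a\varphi e^{-W_t}$ has derivative $-Z_t\int\psi_{F_t}\,dF_t=0$. So $(F_t)$ is a descent curve up to the first time at which $\|\psi_{F_t}\|_r=B$. By (\ref{apriori}), there is no such time in $[0,T]$.

It follows that $|m(W_\tau)|<A$, and therefore $a=m(W_\tau)$. Since $s(W_0)>\varepsilon>s(W_T)$, the equation $\tilde\tau=\tau$ excludes $\tau=0$ and $\tau=T$, and thus forces $s(W_\tau)=\varepsilon$.

If $h_0$ is even, fix $a=0$ and restrict $\mathcal W$ to even functions. By Lemma~\ref{convex} with $c=-1$, the map preserves this restriction, and $m(W_\tau)=0$ holds automatically.
\end{proof}

\section{Admissibility and the dilation order} \label{sec-main}

We can now prove our main result. The idea is that descent curves lead from near any distribution to near any other, up to location and scale. The second distribution is hidden in the first as a narrow peak of negligible mass, and the curve magnifies this peak. A continuous quantity that increases along all such curves must be constant. This last principle is familiar from Lyapunov functions in dynamical systems \citep{conley}.

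\begin{theorem} \label{main}
Let $\delta$ be regular and preserve the dilation order, and let $\cG$ be $\cF$ or $\cU$. If $\gamma$ is a scale functional on $\cG$ with $v_\gamma(F)\le v_\delta(F)$ for all $F\in\cG$, then $\gamma$ is a constant multiple of $\delta$ on $\cG$. Thus $\delta$ is admissible on $\cF$ and on $\cU$.
\end{theorem}

\begin{proof}
The ratio $\omega=\gamma/\delta$ is $d_r$-continuous and invariant under affine transformations. It suffices to show that $\omega(G)\le\omega(F)$ for all $F,G\in\cG$. If $\cG=\cU$, we take both to be centered at $0$.

By continuity, we may assume that $f$ is Lipschitz with compact support, and that $g=h\varphi$ with $h\in\mathcal H_{M_0}$ for some $M_0$. Indeed, truncation followed by convolution with a narrow uniform density gives $d_r$-approximations of the first kind. Mixing these with a small multiple of $\varphi$ gives approximations of the second kind. Carried out symmetrically, these operations preserve $\cU$.

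For an integer $j\ge2$, put $\varepsilon_j=j^{-r-2}$, $b_j=j^{-r-3}$ and
\[
h_a(x)=h(x)\left\{1+j^{r+2}f\Big(\frac{x-a}{b_j}\Big)\right\}.
\]
All $h_a$ lie in $\mathcal H_M$ for some $M$ that depends on $j$ but not on $a$. Proposition~\ref{steer} with $\varepsilon=\varepsilon_j$ yields a point $a_j$ and a descent curve. Denote the initial distribution of this curve by $G_j$ and its final distribution by $H_j$. If $\cG=\cU$, we use the even version. Then $h_0\varphi$ and $e^{-W_t}$ are nonincreasing functions of $|x|$, so the curve stays in $\cU$. In both cases, Proposition~\ref{mono} gives
\begin{equation} \label{ends}
\omega(G_j)\le\omega(H_j).
\end{equation}

The density of $G_j$ is proportional to $g(x)+j^{r+2}g(x)f((x-a_j)/b_j)$. The integral of the second term against $(1+|x|)^r$ is at most $j^{r+2}b_j\sup_x(1+|x|)^rg(x)=O(1/j)$. Hence $d_r(G_j,G)\to0$.

Now let $X\sim H_j$. Since $m(W_\tau)=a_j$ and $s(W_\tau)=jb_j$, the density of $(X-a_j)/b_j$ is proportional to
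\begin{equation} \label{final}
\frac{h(a_j+b_jy)}{h(a_j)}\,\rho_j(y/j)\,f(y)\;+\;j^{-r-2}\,\frac{h(a_j+b_jy)}{h(a_j)}\,\rho_j(y/j)
\end{equation}
with some $\rho_j\in\mathcal L$. Pass to a subsequence along which $\rho_j\to\rho\in\mathcal L$. The factor in front of $f(y)$ then converges to $\rho(0)>0$, uniformly on the support of $f$. The integral of the second term in (\ref{final}) against $(1+|y|)^r$ is at most
\[
M_0^2\,j^{-r-2}\,j^{r+1}\int(1+|z|)^r\rho_j(z)\,dz=O(1/j).
\]
So the distribution of $(X-a_j)/b_j$ converges to $F$ in $d_r$. Passing to the limit in (\ref{ends}) gives $\omega(G)\le\omega(F)$.
\end{proof}

Together with Example~\ref{ex-reg}, the theorem has the following consequences.

\begin{corollary}
\begin{enumerate}
\item[a)] The standard deviation, the mean deviation, Gini's mean difference and every interexpectile range are admissible on $\cF$ and on $\cU$.
\item[b)] If two regular measures preserve the dilation order and are not proportional on $\cG$, then each of them is strictly more efficient than the other under some distribution in $\cG$.
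\end{enumerate}
\end{corollary}

\begin{remark}
\begin{enumerate}
\item[a)] The proof uses $v_\gamma\le v_\delta$ only at positive continuous densities with sub-Gaussian tails. A competitor that is not proportional to $\delta$ therefore loses at such a density. This density may, however, have a narrow peak.
\item[b)] Some continuity of $\gamma$ is necessary. Let $\gamma=2\delta$ at normal distributions and $\gamma=\delta$ elsewhere. A consistent test of normality whose level tends to zero turns $\hat\delta_n$ into an estimator of $\gamma$ with $v_\gamma=v_\delta$.
\end{enumerate}
\end{remark}

The next example shows that the dilation order in Theorem~\ref{main} cannot be replaced by the dispersive order, even on the full class $\cF$.

\begin{example}
For $0<u<1$ and $z=2u-1$, let $J(u)=z^2(1-z^2)$ and $K(u)=(1+3z^4-4z^6)/6$. Both functions are nonnegative and vanish at $u=0$ and $u=1$, and $K'=z^2J'$. The functionals
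\[
\delta(F)=\int_0^1J(u)\,dq_X(u)=\int J(F(x))\,dx,\qquad \kappa(F)=\int K(F(x))\,dx
\]
satisfy D1 and preserve the dispersive order. We estimate them by their empirical versions, which are L-statistics with polynomial weights. Taylor's formula shows that they are regular, with influence functions determined by $\delta\cdot(\psi^\delta_F)'=-J'(F)$ and $\kappa\cdot(\psi^\kappa_F)'=-K'(F)$.

Put $A(u)=\delta\,\psi_F^\delta(q_X(u))$ and $B(u)=\kappa\,\psi^\kappa_F(q_X(u))$. Then $dB=z^2\,dA$, so
\[
B(u)=z^2A(u)-\int_0^u4(2t-1)A(t)\,dt+\text{const}.
\]
As $B$ is centered, $\|B\|_{L^2}\le(1+4/\sqrt3)\|A\|_{L^2}<4\|A\|_{L^2}$. Hence $v_\kappa<v_\delta$ whenever $\kappa\ge4\delta$. Now define
\[
\gamma=\delta\,\exp\Gamma\Big(\log\frac{\kappa}{4\delta}\Big),\qquad \Gamma(t)=\frac{t_+^2}{1+t_+}.
\]
Since $0\le\Gamma'<1$, the functional $\gamma$ is nondecreasing in $\delta$ and in $\kappa$, and so preserves the dispersive order. Its influence function is $(1-\Gamma')\psi^\delta_F+\Gamma'\psi^\kappa_F$. Therefore $v_\gamma\le v_\delta$ on $\cF$, with strict inequality if $\kappa>4\delta$. For the equal mixture of $\mathcal N(-b,1)$ and $\mathcal N(b,1)$, we have $\kappa/\delta\to\infty$ as $b\to\infty$. Thus $\gamma$ dominates $\delta$ on $\cF$ and is strictly more efficient at these mixtures for large $b$.
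\end{example}

\section{Scale measures with bounded influence} \label{sec-robust}

From now on, efficiencies are compared on $\cU$, and all estimators are equivariant in the sense of D1. Let $F_U$ be the uniform distribution on $(-1,1)$.

\begin{definition}
A scale functional on $\cU$ with influence functions $\psi_F$ has \emph{bounded influence} if the following conditions hold.
\begin{enumerate}
\item[B1.] On $(-1,1)$, $\psi_{F_U}$ is a nondecreasing function of $|x|$ that is not almost everywhere constant.
\item[B2.] If $F_j\in\cU$ are centered at $0$ and converge weakly to $F_U$, then the functions $\psi_{F_j}$ are eventually uniformly bounded and converge to $\psi_{F_U}$ almost everywhere on $(-1,1)$.
\end{enumerate}
\end{definition}

Call $\chi:[0,\infty)\to\R$ a \emph{score function} if it is bounded, continuous and piecewise continuously differentiable, and if $(1+y)\chi'(y)$ is bounded.

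\begin{example}
Let $F\in\cU$ be centered at $0$, and let $q=q_X(1-\alpha)$. The influence function of $\cQ_\alpha$ is
\begin{equation} \label{if-iqr}
\psi_F(x)=\frac{\mathbf 1_{\{|x|>q\}}-2\alpha}{2qf(q)} .
\end{equation}
For monotone densities on $(0,\infty)$, weak convergence implies locally uniform convergence on every open interval on which the limit is continuous. So every IQR has bounded influence. The median absolute deviation has the influence function (\ref{if-iqr}) with $\alpha=1/4$.

The estimator $Q_n$ of \cite{rc93} estimates a multiple of the lower quartile $q$ of $|X-X'|$. Its influence function is $\{1/4-F(x+q)+F(x-q)\}/\{q\,(f*f)(q)\}$. Since $f*f$ is symmetric and unimodal, B1 and B2 hold again. They also hold for M-functionals defined by $E\chi(Y)=b$, where $Y=|X|/\delta$, $\chi$ is a nondecreasing score function and $\chi(0)<b<\chi(\infty)$. Here the influence function is $(\chi(Y)-b)/E[Y\chi'(Y)]$.
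\end{example}

Our improvements resemble one-step M-estimators of scale \citep{rc94}, but the length of the step depends on the shape of the distribution. Let $\delta$ be a scale functional on $\cU$ with influence functions $\psi_F$, and let $\chi$ be a score function. For $X\sim F\in\cU$ with center $\mu$, put
\[
Y=\frac{|X-\mu|}{\delta(F)},\qquad S_\chi=E\chi(Y),\qquad R_\chi=E[Y\chi'(Y)],\qquad
\hat S_\chi=\frac1n\sum_{i=1}^n\chi\Big(\frac{|X_i-\hat\mu_n|}{\hat\delta_n}\Big),
\]
where $\hat\mu_n$ is the sample median. The functional $S_\chi$ is affine invariant and $d_r$-continuous.

\begin{lemma} \label{onestep}
We have $\hat S_\chi=S_\chi+n^{-1}\sum_{i=1}^n\xi_F(X_i)+o_P(n^{-1/2})$, where
\[
\xi_F(X)=\chi(Y)-S_\chi-R_\chi\psi_F(X).
\]
If $\Gamma$ is continuously differentiable, then $\delta\exp\Gamma(S_\chi)$, estimated by $\hat\delta_n\exp\Gamma(\hat S_\chi)$, is a scale functional on $\cU$ with influence function $\psi_F+\Gamma'(S_\chi)\,\xi_F$.
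\end{lemma}

\begin{proof}
The functions $x\mapsto\chi(e^{-l}|x-b|)$ are locally Lipschitz in $(b,l)$, uniformly in $x$. Hence, in the empirical process indexed by these functions, $(\hat\mu_n,\log\hat\delta_n)$ may be replaced by $(\mu,\log\delta)$ with an error $o_P(1)$ \citep[Example~19.7 and Lemma~19.24]{vdv}. Their expectation is differentiable at $(\mu,\log\delta)$. Its derivative in $l$ is $-R_\chi$, and its derivative in $b$ vanishes by symmetry. Since $\hat\mu_n-\mu=O_P(n^{-1/2})$, both claims follow by the delta method.
\end{proof}

\begin{theorem} \label{robust}
Every scale functional $\delta$ with bounded influence is inadmissible on $\cU$. The dominating functional $\gamma$ can be chosen such that $\hat\gamma_n/\hat\delta_n$ lies between two positive constants for all samples.
\end{theorem}

\begin{proof}
We may assume that $\delta(F_U)=1$. Let $k(z)=(z-1)^2/(z+1)^2$, consider the score function $\chi(y)=(yk(y))'$, and drop the index $\chi$. By Khinchine's theorem, $Y$ is distributed as $ZV$, where $Z>0$ is independent of $V$ and $V$ is uniform on $(0,1)$. Since $E\chi(zV)=k(z)$,
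\[
S=Ek(Z),\qquad R=E[Zk'(Z)] .
\]
Thus $S\ge0$, with equality exactly for uniform distributions.

Suppose that $S(F_j)\to0$, where $F_j$ is standardized to have center $0$ and $\delta(F_j)=1$. Then $Z\to1$ in probability. Consequently $R(F_j)\to0$, and $F_j\to F_U$ in total variation. By B2, $\int\xi_{F_j}^2\,dF_j$ stays bounded and
\[
\int\xi_{F_j}\psi_{F_j}\,dF_j\ \longrightarrow\ \int_0^1\chi(y)\psi_{F_U}(y)\,dy=-\int_{(0,1)}yk(y)\,d\psi_{F_U}(y).
\]
The limit is negative by B1. As the sequence was arbitrary, there are $s_0,c,C>0$ such that
\[
\int\xi_F\psi_F\,dF\le-c,\qquad\int\xi_F^2\,dF\le C\qquad\text{for all } F\in\cU \text{ with } S(F)<s_0 .
\]
Choose a bounded, continuously differentiable $\Gamma$ that vanishes on $[s_0,\infty)$ and satisfies $0<\Gamma'<2c/C$ on $[0,s_0)$. For $\gamma=\delta\exp\Gamma(S)$, Lemma~\ref{onestep} gives
\[
v_\gamma(F)-v_\delta(F)=2\Gamma'(S)\int\xi_F\psi_F\,dF+\Gamma'(S)^2\int\xi_F^2\,dF .
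\]
This is negative if $S<s_0$ and zero otherwise. Finally, $\gamma/\delta$ is smaller at $F_U$ than at any non-uniform distribution, so it is not constant.
\end{proof}

Because their ratio is bounded above and below, $\hat\gamma_n$ and $\hat\delta_n$ have the same breakdown point. Theorem~\ref{robust} guarantees a gain only near the uniform distributions, and it does not assert that $\gamma$ satisfies D2. For the interquartile range, both limitations can be removed.

\section{Improving on the interquartile range} \label{sec-iqr}

Write $\cQ=\cQ_{1/4}$. For $F\in\cF$, define
\[
R=2\int_0^{1/4}\frac{\cQ}{\cQ_\alpha}\,d\alpha,\qquad
D=\min\Big\{(4R-1)_+,\frac25\Big\},\qquad
\cQ^*=\frac{\cQ}{1+D^2}.
\]
On $\cU$, we use the notation of Lemma~\ref{onestep} with $\delta=\cQ/2$ and $\chi(y)=(1-1/y)_+$. Since the $(1-2\alpha)$-quantile of $Y$ is $\cQ_\alpha/\cQ$, we have
\[
R=E\big[Y^{-1}\mathbf 1_{\{Y>1\}}\big]=R_\chi=\tfrac12-S,\qquad\text{where } S=S_\chi .
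\]
Accordingly, we estimate $\cQ^*$ on $\cU$ by inserting the empirical interquartile range $\widehat\cQ_n$ for $\cQ$ and $1/2-\hat S_\chi$ for $R$. The resulting estimator always lies between $\frac{25}{29}\widehat\cQ_n$ and $\widehat\cQ_n$. One may also start from twice the sample median absolute deviation, which gives the same limit law and breakdown point $1/2$.

\begin{theorem} \label{iqr}
\begin{enumerate}
\item[a)] $\cQ^*$ satisfies D1 and preserves the dispersive order on $\cF$.
\item[b)] $v_{\cQ^*}(F)\le v_{\cQ}(F)$ for all $F\in\cU$. The inequality is strict if and only if $R>1/4$. This condition holds for every symmetric log-concave density.
\end{enumerate}
\end{theorem}

\begin{proof}
a) D1 is clear. Write $R=\cQ H$ with $H=2\int_0^{1/4}\cQ_\alpha^{-1}d\alpha$. Under the dispersive order, $\cQ$ increases and $H$ decreases. For fixed $\cQ$, the value $\cQ^*$ is nonincreasing in $H$. For fixed $H$, we have $\cQ^*=H^{-1}R/(1+D^2)$. This is nondecreasing in $R$, because $(1+D)/(1+D^2)$ increases on $[0,\sqrt2-1]$ and $2/5<\sqrt2-1$.

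b) The density $p$ of $Y$ is nonincreasing, and $P(Y\le1)=1/2$. Hence $\theta=1/(2p(1))\ge1$. By (\ref{if-iqr}), $\psi_F(X)=\theta\sign(Y-1)$ and $v_\cQ=\theta^2$. Further, $P(Y>y)\ge1-y/2$ for $y\ge1$, so that
\begin{equation} \label{S-int}
S=\int_1^\infty\frac{P(Y>y)}{y^2}\,dy\ \ge\ \frac{1-\log2}2 .
\end{equation}
Thus $4R-1=1-4S\le2\log2-1<2/5$, and the cap in the definition of $D$ is inactive on $\cU$. Apply Lemma~\ref{onestep} with $\Gamma(S)=-\log\{1+(1-4S)_+^2\}$. If $R\le1/4$, then $\Gamma'(S)=0$ and $v_{\cQ^*}=v_\cQ$.

If $R>1/4$, then $S=(1-D)/4$, $R=(1+D)/4$ and $\Gamma'(S)=8D/(1+D^2)$. The influence function of $\cQ^*$ is
\[
\frac{L\,\theta\sign(Y-1)+8D\,(\chi(Y)-S)}{1+D^2},\qquad L=1-2D-D^2>0 .
\]
Since $E\sign(Y-1)=0$ and $E[\sign(Y-1)\chi(Y)]=S$, we obtain
\begin{equation} \label{v-star}
(1+D^2)^2\,v_{\cQ^*}=L^2\theta^2+16LD\theta S+64D^2\Var\chi(Y).
\end{equation}
As $0\le\chi<1$ and $S>0$, we have $\Var\chi(Y)<S(1-S)$. Together with $\theta\ge1$, this shows that the right-hand side of (\ref{v-star}) is strictly smaller than
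\begin{align*}
\theta^2\big\{L^2+4LD(1-D)+4D^2(1-D)(3+D)\big\}
&=\theta^2\big\{(1-3D^2)^2+8D^2(1-D^2)\big\}\\
&=\theta^2(1+D^2)^2 .
\end{align*}
Hence $v_{\cQ^*}<v_\cQ$.

If $f$ is log-concave, so is $y\mapsto P(Y>y)$. Then $P(Y>y)\le2^{-y}$ for $y\ge1$, and the identity in (\ref{S-int}) gives $S\le\int_1^\infty2^{-y}y^{-2}\,dy=0.2375\ldots<1/4$.
\end{proof}

Table~\ref{table1} evaluates (\ref{v-star}) for four distributions. The proof of part b) uses no moments, so it also covers Student's $t_2$-distribution. Under normality, where $v_\sigma=1/2$, the efficiency relative to the standard deviation rises from $0.368$ to $0.549$.

\begin{table}
\centering
\begin{tabular}{lccccc}
\toprule
 & $\theta$ & $S$ & $\Var\chi(Y)$ & $v_{\cQ}$ & $v_{\cQ^*}$\\
\midrule
uniform & 1.000 & 0.1534 & 0.0333 & 1.000 & 0.302\\
normal  & 1.166 & 0.1990 & 0.0596 & 1.360 & 0.910\\
Laplace & 1.443 & 0.2375 & 0.0833 & 2.081 & 1.927\\
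$t_2$   & 1.333 & 0.2397 & 0.0885 & 1.778 & 1.688\\
\bottomrule
\end{tabular}
\caption{\label{table1} The interquartile range $\cQ$ and its improvement $\cQ^*$.}
\end{table}

If D2 is not required, the Gaussian efficiency can be brought arbitrarily close to one.

\begin{corollary}
For every $e\in(0,1)$, there is a scale functional $\gamma$ that dominates $\cQ$ on $\cU$ and satisfies $v_\sigma(\Phi)/v_\gamma(\Phi)\ge e$. It has a bounded influence function at each $F\in\cU$, and $\hat\gamma_n/\widehat\cQ_n$ lies between two positive constants.
\end{corollary}

\begin{proof}
Let $\chi_0(y)=c\,(1-\exp(-\eta y^2))$, with $c$ chosen such that $R_{\chi_0}(\Phi)=1$. Let $\kappa$ be the multiple of $\cQ\exp S_{\chi_0}$ that agrees with $\cQ^*$ at $\Phi$. By Lemma~\ref{onestep}, $v_\kappa(\Phi)=\Var\chi_0(Y)$, which tends to $\Var(X^2/2)=1/2$ as $\eta\to0$. Fix $\eta$ such that $v_\kappa(\Phi)<\min\{0.95,\,1/(2e)\}$.

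Within $\cU$, weak convergence of the law of $Y$ to its law under $\Phi$ implies pointwise convergence of its density. Hence it implies convergence of $\theta$, $v_\kappa$ and $v_{\cQ^*}$. Since $v_{\cQ^*}(\Phi)<0.95$, there are smooth, compactly supported score functions $\chi_1,\dots,\chi_l$ such that $\theta\le2$, $v_\kappa\le0.95$ and $v_{\cQ^*}\le0.95$ on
\[
N=\big\{F\in\cU:\ |S_{\chi_i}(F)-S_{\chi_i}(\Phi)|<1 \text{ for } i=1,\dots,l\big\}.
\]
Let $\zeta$ be a smooth function of $(S_{\chi_1},\dots,S_{\chi_l})$ with values in $[0,1]$ that is supported inside this cube and equals $1$ near its center. Define $\gamma$, and likewise $\hat\gamma_n$, by
\[
\log\gamma=\log\cQ^*+\varepsilon\,\zeta\,\tanh\Big(\frac1\varepsilon\log\frac{\kappa}{\cQ^*}\Big).
\]
Outside $N$, the influence function of $\gamma$ is that of $\cQ^*$, and at $\Phi$ it is that of $\kappa$. On $N$, it is a convex combination of these two, plus a term that is $O(\varepsilon)$ uniformly. For small $\varepsilon$, we therefore have $v_\gamma<1\le v_\cQ$ on $N$, and $\gamma/\cQ$ is not constant. Theorem~\ref{iqr} gives $v_\gamma\le v_\cQ$ outside $N$.
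\end{proof}

The results of the last two sections use unimodality. We have not determined whether the interquantile ranges are admissible on the full class $\cF$.

\begin{thebibliography}{99}

\bibitem[Bahadur(1964)]{bahadur}
Bahadur, R.R. (1964). On Fisher's bound for asymptotic variances. \emph{Ann. Math. Statist.} 35, 1545--1552.

\bibitem[Bellini et~al.(2022)]{bfww}
Bellini, F., Fadina, T., Wang, R., Wei, Y. (2022). Parametric measures of variability induced by risk measures. \emph{Insurance Math. Econom.} 106, 270--284.

\bibitem[Bickel and Lehmann(1976)]{bl3}
Bickel, P.J., Lehmann, E.L. (1976). Descriptive statistics for nonparametric models. III. Dispersion. \emph{Ann. Statist.} 4, 1139--1158.

\bibitem[Bickel and Lehmann(1979)]{bl4}
Bickel, P.J., Lehmann, E.L. (1979). Descriptive statistics for nonparametric models. IV. Spread. In: \emph{Contributions to Statistics}, Academia, Prague, 33--40.

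\bibitem[Brascamp and Lieb(1976)]{brascamp}
Brascamp, H.J., Lieb, E.H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22, 366--389.

\bibitem[Cascos and Tarsia(2026)]{ct}
Cascos, I., Tarsia, M. (2026). Integrated expectile-based measures of inequality. arXiv:2606.12333.

\bibitem[Chernoff and Savage(1958)]{cs}
Chernoff, H., Savage, I.R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. \emph{Ann. Math. Statist.} 29, 972--994.

\bibitem[Conley(1978)]{conley}
Conley, C. (1978). \emph{Isolated Invariant Sets and the Morse Index}. American Mathematical Society, Providence.

\bibitem[Cule and Samworth(2010)]{cule}
Cule, M., Samworth, R. (2010). Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. \emph{Electron. J. Stat.} 4, 254--270.

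\bibitem[Eberl and Klar(2023)]{ek}
Eberl, A., Klar, B. (2023). Stochastic orders and measures of skewness and dispersion based on expectiles. \emph{Statist. Papers} 64, 509--527. arXiv:2108.06138.

\bibitem[Edelmann et~al.(2020)]{erv}
Edelmann, D., Richards, D., Vogel, D. (2020). The distance standard deviation. \emph{Ann. Statist.} 48, 3395--3416.

\bibitem[Fisher(1920)]{fisher}
Fisher, R.A. (1920). A mathematical examination of the methods of determining the accuracy of an observation by the mean error, and by the mean square error. \emph{Mon. Not. R. Astron. Soc.} 80, 758--770.

\bibitem[Gerstenberger and Vogel(2015)]{gv}
Gerstenberger, C., Vogel, D. (2015). On the efficiency of Gini's mean difference. \emph{Stat. Methods Appl.} 24, 569--596.

\bibitem[Hodges and Lehmann(1951)]{hl}
Hodges, J.L., Lehmann, E.L. (1951). Some applications of the Cram\'er--Rao inequality. In: \emph{Proc. Second Berkeley Symp. Math. Statist. Probab.}, 13--22.

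\bibitem[Le~Cam(1953)]{lecam}
Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. \emph{Univ. California Publ. Statist.} 1, 277--330.

\bibitem[Lov\'asz and Vempala(2007)]{lv}
Lov\'asz, L., Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 307--358.

\bibitem[Rousseeuw and Croux(1993)]{rc93}
Rousseeuw, P.J., Croux, C. (1993). Alternatives to the median absolute deviation. \emph{J. Amer. Statist. Assoc.} 88, 1273--1283.

\bibitem[Rousseeuw and Croux(1994)]{rc94}
Rousseeuw, P.J., Croux, C. (1994). The bias of $k$-step M-estimators. \emph{Statist. Probab. Lett.} 20, 411--420.

\bibitem[Scholz(1974)]{scholz}
Scholz, F.-W. (1974). A comparison of efficient location estimators. \emph{Ann. Statist.} 2, 1323--1326.

\bibitem[Tukey(1960)]{tukey}
Tukey, J.W. (1960). A survey of sampling from contaminated distributions. In: \emph{Contributions to Probability and Statistics}, Stanford University Press, 448--485.

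\bibitem[van~der Vaart(1998)]{vdv}
van der Vaart, A.W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\end{thebibliography}

\end{document}
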